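\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,url,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bootstrap Fictitious Play Attains the Square-Root Exponent\\in the Number of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much regret does a player incur by best responding to a random resample of the past?  For $N$ actions, Li and Tewari proved a bound of order $N^2\sqrt{T\log T}$ when each past round is kept by a fair coin.  Their work left open the true dependence on $N$, and whether sampling with replacement is Hannan consistent.  We show that the exponent of $N$ is $1/2$ and that sampling with replacement is consistent.  In every game of rank $r$, with no limit on the number of outcomes,
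\begin{align*}
 \Reg(T)&\leq40\sqrt{rT\log(1+r)}&&\text{for the Bayesian bootstrap},\\
 \Reg(T)&=O\bigl(\sqrt{rT\log(1+T)}\bigr)&&\text{for coin flips and for sampling with replacement}.
\end{align*}
Here $r\leq N$.  Every resampling rule has regret $\Omega(\sqrt{NT})$ in some $N$-action game.  Over games of rank $r$, the first bound is the exact order of the Bayesian bootstrap for large $T$, logarithm included.  We start from Dewasurendra's count-deletion identity, which expresses regret as a sum of stability terms minus a Jensen gap.  His stability bound needs outcomes to repeat.  We replace repeat counts by the covariance and the entropy of the resampled payoff vector.
\end{abstract}

\section{Introduction}

Fictitious play best responds to the empirical distribution of the other players' past moves \citep{brown1951}.  It needs only a best-response routine, and its beliefs do not depend on the player's own payoffs.  It can also have linear regret.  The usual repairs add noise or a regularizer to the payoffs of the actions \citep{hannan1957,kalai2005}, which requires access to those actions or to their geometry.  \emph{Sampled} fictitious play keeps the original form.  It resamples the past rounds and best responds to the sample.

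\citet{li2018} proved that this is enough for Hannan consistency when each round is kept by an independent fair coin.  Their proof applies the Littlewood--Offord theorem to each pair of actions and gives regret $O(N^2\sqrt{T\log T})$ for $N$ actions.  They showed that some polynomial dependence on $N$ is necessary, without determining it.  They left other schemes open, including sampling with replacement.  In a separate line of work, \citet{dewasurendra2026} proved that the Bayesian bootstrap has regret at most $4\sqrt{KT}$ for every bounded proper loss on $K$ outcomes.  In a game, an outcome is a joint move of all the other players.  With $P$ players, $K$ can be $N^{P-1}$, and the bound is vacuous until joint moves repeat.

We determine the exponent of $N$ and settle the question about replacement.  The governing parameter is the rank $r$ of the payoff function, which is at most $\min\{N,K\}$.  Coin flips, sampling with replacement \citep{efron1979}, and the Bayesian bootstrap \citep{rubin1981} all have regret $\sqrt{rT}$ up to the square root of a logarithm.  None of them is told the rank or the horizon.

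The starting point is the count-deletion identity of \citet{dewasurendra2026}.  Write the payoff in round $t$ as $\ip{a}{z_t}$ and let $h(w)=\max_a\ip aw$.  Give the rounds independent exponential weights $E_s$, and let $a_{t+1}$ best respond to $W_t=\sum_{s\leq t}E_sz_s$.  With one count per round, the identity reads
\begin{equation}
 \E\ip{a_{t+1}}{z_t}=\E h(W_t)-\E h(W_{t-1}).\label{eq:key}
\end{equation}
Regret therefore equals the sum of the stability terms $\E\ip{a_{t+1}-a_t}{z_t}$ minus a Jensen gap.

The new work is to bound stability for an outcome that has never occurred.  Two more applications of the identity bound it by a quadratic form in an averaged Hessian of $h$.  The weights of all earlier rounds constrain this Hessian, so a new outcome is stable whenever it is close to a combination of old ones with small coefficients.  Discrete weights can confine $W_t$ to a lattice and need a different argument.  For them, we show that instability forces the entropy of $W_t$ to grow, and that the total growth is $O(r\log T)$.

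The paper makes three contributions.
\begin{itemize}
\item We prove that the worst-case regret of the Bayesian bootstrap in games of rank $r$ has order exactly $\sqrt{rT\log(1+r)}$ for large $T$.
\item We improve the bound for coin flips from $N^2\sqrt{T\log T}$ to $\sqrt{NT\log T}$, for every fixed bias, and prove the same rate for sampling with replacement.
\item We prove that no resampling rule can guarantee less than order $\sqrt{NT}$ with $N$ actions.
\end{itemize}

The last statement concerns rules whose beliefs ignore the payoffs.  A player who runs exponential weights on all $N$ actions has regret $O(\sqrt{T\log N})$ \citep{cesabianchi2006}.  Up to logarithms, our results identify $\sqrt N$ as the cost of learning by resampling alone.

\section{Setting and algorithm}\label{sec:setting}

A game consists of an action set $\mathcal A$, an outcome set $\mathcal Y$, a payoff $u:\mathcal A\times\mathcal Y\to[-1,1]$, and a best-response map.  Given nonnegative weights $\xi_s$ on finitely many outcomes $y_s$, this map returns a maximizer of $\sum_s\xi_su(a,y_s)$.  We assume that a maximizer exists and is selected measurably.  Ties may be broken in any way, also when all weights vanish.  The \emph{rank} of the game is the dimension of the span of the functions $u(\cdot,y)$, $y\in\mathcal Y$.  Both sets may be infinite.

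In round $t$ the player chooses $a_t$ and then observes $y_t$.  For a fixed outcome sequence, let
\[
 \Reg(T)=\sup_{a\in\mathcal A}\sum_{t=1}^Tu(a,y_t)-\E\sum_{t=1}^Tu(a_t,y_t).
\]
Appendix~\ref{app:adaptive} passes to adaptive opponents and to almost-sure statements.  Logarithms are natural unless a base is shown.

A \emph{resampling rule} chooses random nonnegative weights on $y_1,\ldots,y_{t-1}$ and plays the best response to them.  The law of the weights may depend on $|\mathcal A|$, $T$, and the past outcomes.  It may not depend on $u$ or on earlier best responses.

\begin{algorithm}[t]
\caption{Bootstrap Fictitious Play}
\label{alg:bfp}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
 \STATE Draw fresh weights $\xi_1,\ldots,\xi_{t-1}$, always by the same one of these schemes:
 \STATE \quad\emph{Bayesian bootstrap:} independent exponential variables of mean one;
 \STATE \quad\emph{coin flips:} independent Bernoulli$(p)$ variables, $0<p<1$;
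 \STATE \quad\emph{replacement:} the counts of $t-1$ independent uniform draws from $\{1,\ldots,t-1\}$.
 \STATE Play $a_t\in\arg\max_a\sum_{s<t}\xi_su(a,y_s)$ and observe $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of resampling]\label{thm:main}
In every game of rank at most $r$, for every $T$ and every outcome sequence, Algorithm~\ref{alg:bfp} satisfies
\[
 \Reg(T)\leq
 \begin{cases}
  40\sqrt{rT\log(1+r)}&\text{for the Bayesian bootstrap},\\[3pt]
  7\sqrt{rT\log(1+T)/(p(1-p))}&\text{for coin flips},\\[3pt]
  225\sqrt{rT\log(1+T)}&\text{for sampling with replacement}.
 \end{cases}
\]
All three schemes are Hannan consistent in every game of finite rank.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every resampling rule and $2\leq N\leq T+1$, there are an $N$-action game of rank at most $N-1$ and an outcome sequence with $\Reg(T)\geq\frac12\sqrt{(N-1)T}$.
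\item[(b)] There is a universal $c>0$ with the following property.  For every $r\geq1$ and all $T\geq T_0(r)$, the Bayesian bootstrap has $\Reg(T)\geq c\sqrt{rT\log(1+r)}$ on some outcome sequence in some finite game of rank at most $r$.
\end{enumerate}
\end{theorem}

\paragraph{Coordinates.}
Fix $y_1,\ldots,y_T$.  The upper bounds increase with $r$, so we may take $r$ to be the dimension of the span of $u(\cdot,y_1),\ldots,u(\cdot,y_T)$.  The case $r=0$ is trivial, and so $1\leq r\leq T$.  Identify actions with vectors in $\R^r$ such that $u(a,y_t)=\ip a{z_t}$, where the $z_t$ span $\R^r$.  Let $A$ be the closed convex hull of the actions.  After a linear change of coordinates,
\begin{equation}
 \sum_{t=1}^Tz_tz_t^\top=TI,\qquad
 |\ip a{z_t}|\leq1,\qquad
 \|a\|_2^2=\frac1T\sum_{t=1}^T\ip a{z_t}^2\leq1\quad(a\in A).\label{eq:coords}
\end{equation}
These coordinates appear only in the analysis.

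Put $h(w)=\max_{a\in A}\ip aw$ and $Z_t=\sum_{s\leq t}z_s$.  Let $W_{t-1}=\sum_{s<t}\xi_sz_s$ be the resampled payoff vector of round $t$, and let $F_t=\E h(W_t)$, with $F_0=0$.  Then $a_t$ is a subgradient of the convex function $h$ at $W_{t-1}$, and
\[
 \Reg(T)=h(Z_T)-\sum_{t=1}^T\E\ip{a_t}{z_t}.
\]
Let $G$ be an independent standard Gaussian vector in $\R^r$, and set $h_\eta(w)=\E h(w+\eta G)$ for $\eta>0$.  This function is smooth and convex, and its Hessian is bounded.  By Jensen's inequality and \eqref{eq:coords},
\begin{equation}
 \nabla h_\eta\in A,\qquad h\leq h_\eta\leq h+\eta\sqrt r.\label{eq:smoothing}
\end{equation}

\section{A count-deletion identity for every game}\label{sec:identity}

This section and the next treat the Bayesian bootstrap.  Expected regret depends only on the marginal law of each action.  We may therefore use one sequence $E_1,E_2,\ldots$ of exponential weights in all rounds, so that $W_t=W_{t-1}+E_tz_t$.  Let $a_{T+1}$ be a best response to $W_T$, and define the stability terms
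\[
 s_t=\E\ip{a_{t+1}-a_t}{z_t}.
\]
Subgradients of a convex function are monotone, so the variable inside this expectation is nonnegative almost surely.

Identity \eqref{eq:key} is the case of \citet[Lemma~2]{dewasurendra2026} in which each round is its own class, and the telescoping below is also his.  In this case the identity has a one-dimensional proof.  That proof can be iterated, which gives the second-order bound \eqref{eq:hessian}.

\begin{lemma}[Count deletion]\label{lem:identity}
The Bayesian bootstrap satisfies \eqref{eq:key}, and
\begin{equation}
 \sum_{t=1}^Ts_t-\sqrt{rT}\leq\Reg(T)\leq\sum_{t=1}^Ts_t.\label{eq:two-sided}
\end{equation}
If $L$ is an independent variable with Laplace density $e^{-|x|}/2$, then for every $\eta>0$,
\begin{equation}
 s_t\leq2\,z_t^\top\E\bigl[\nabla^2h_\eta(W_{t-1}+Lz_t)\bigr]z_t+2\eta\sqrt r.\label{eq:hessian}
\end{equation}
\end{lemma}

\begin{proof}
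For a Lipschitz function $\phi$ and a mean-one exponential variable $E$, integration by parts gives
\begin{equation}
 \E\phi'(E)=\E\phi(E)-\phi(0).\label{eq:ibp}
\end{equation}
Condition on $E_1,\ldots,E_{t-1}$ and take $\phi(x)=h(W_{t-1}+xz_t)$.  For almost every $x$, the derivative $\phi'(x)$ exists and equals $\ip a{z_t}$ for every maximizer $a$ at $W_{t-1}+xz_t$.  This proves \eqref{eq:key}.  Summing over $t$ gives
\[
 \Reg(T)=\sum_{t=1}^Ts_t-\{F_T-h(Z_T)\}.
\]
The term in braces is nonnegative by Jensen's inequality.  It is at most $\E\|W_T-Z_T\|_2\leq\sqrt{rT}$ by \eqref{eq:coords}.  This proves \eqref{eq:two-sided}.

Write $W=W_{t-1}$ and $z=z_t$.  Since $h(W-E_tz)\geq h(W)-E_t\ip{a_t}z$ and $E_t$ is independent of $a_t$, identity \eqref{eq:key} gives
\[
 s_t\leq\E[h(W+E_tz)+h(W-E_tz)-2h(W)].
\]
By \eqref{eq:smoothing}, replacing $h$ by $h_\eta$ costs at most $2\eta\sqrt r$.  For $\phi(x)=h_\eta(W+xz)$, two applications of \eqref{eq:ibp} give
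\[
 \E\phi(\pm E)-\phi(0)=\pm\phi'(0)+\E\phi''(\pm E).
\]
The two right sides add up to $2\E\phi''(L)$, which proves \eqref{eq:hessian}.
\end{proof}

Both sides of \eqref{eq:two-sided} will be used.  The lower side lets us prove that regret is large by examining only the rounds we choose.

\section{Analysis of the Bayesian bootstrap}\label{sec:bayes}

Fix $\lambda>0$ and define the increasing concave function
\[
 \varphi(x)=\int_0^x\frac{\lambda^2}{\sqrt v\,(v+\lambda)^2}\,dv,
 \qquad 0\leq\varphi\leq\frac\pi2\sqrt\lambda.
\]
Functions of a positive semidefinite matrix are evaluated on its range.  The Fisher information of an absolutely continuous density $q$ on $\R$ is $\int(q')^2/q$.

\begin{lemma}[Covariance controls curvature]\label{lem:curvature}
Let $X_1,\ldots,X_k$ be independent, each with an absolutely continuous density of Fisher information at most $9$.  For $w,v_1,\ldots,v_k\in\R^r$, put
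\[
 \Sigma=\sum_iv_iv_i^\top,\qquad H=\E\nabla^2h_\eta\Bigl(w+\sum_iX_iv_i\Bigr).
\]
If $z$ lies in the range of $\Sigma$ and $|\ip az|\leq1$ for all $a\in A$, then
\[
 z^\top Hz\leq6\sqrt{z^\top(\Sigma+\lambda I)^{-1}z}+3\,z^\top\varphi'(\Sigma)z.
\]
\end{lemma}

\begin{proof}
Let $q_i$ be the density of $X_i$.  The scores $\psi_i=-q_i'(X_i)/q_i(X_i)$ are independent and centered, with variance at most $9$.  Write $b=\nabla h_\eta(w+\sum_iX_iv_i)\in A$.  Integration by parts gives $Hv_i=\E[\psi_ib]$.  By Cauchy--Schwarz, for all $x,y\in\R^r$,
\begin{equation}
 x^\top H\Sigma y=\E\Bigl[\ip bx\sum_i\ip{v_i}y\psi_i\Bigr]
 \leq3\sqrt{y^\top\Sigma y}\,\max_{a\in A}|\ip ax|.\label{eq:score}
\end{equation}
From now on work on the range of $\Sigma$, and replace $H$ by its compression to that subspace.  It remains positive semidefinite.  The maximum in \eqref{eq:score} is at most $\|x\|_2$, so $H^2\preceq9\Sigma^{-1}$.  The square root is operator monotone, and hence $H\preceq3\Sigma^{-1/2}$.

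Take $y=(\Sigma+\lambda I)^{-1}z$, so that $\lambda y=z-\Sigma y$.  Expanding $\lambda^2y^\top Hy$ and dropping the nonnegative term $y^\top\Sigma H\Sigma y$ gives
\[
 z^\top Hz\leq2z^\top H\Sigma y+\lambda^2y^\top Hy
 \leq6\sqrt{y^\top\Sigma y}+3\lambda^2y^\top\Sigma^{-1/2}y.
\]
The second step uses \eqref{eq:score} with $x=z$.  Finally, $y^\top\Sigma y\leq z^\top(\Sigma+\lambda I)^{-1}z$ and $\lambda^2y^\top\Sigma^{-1/2}y=z^\top\varphi'(\Sigma)z$.
\end{proof}

The Laplace density has Fisher information $1$.  The exponential density jumps at zero, so the lemma does not apply directly to the past weights.  Consider instead the Gamma density $q(x)=\frac{27}2x^2e^{-3x}$ on $x>0$.  Its Fisher information is $\int(2/x-3)^2q(x)\,dx=9$, and $q(x)e^x\leq\frac{27}2e^{-2}<2$.  We can thus generate $E_s$ by tossing a fair coin $B_s$, drawing from $q$ if $B_s=1$, and drawing from the density $2e^{-x}-q(x)$ if $B_s=0$.

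Let $\Sigma_t=\sum_{s\leq t}B_sz_sz_s^\top$ and $\Sigma_t^+=\Sigma_{t-1}+z_tz_t^\top$.  Put
\[
 \alpha_t=z_t^\top(\Sigma_t^++\lambda I)^{-1}z_t,\qquad
 \beta_t=z_t^\top\varphi'(\Sigma_t^+)z_t.
\]
In \eqref{eq:hessian}, condition on $B_1,\ldots,B_{t-1}$ and on the weights with $B_s=0$.  Apply Lemma~\ref{lem:curvature} to $L$ and the remaining weights, and then let $\eta\downarrow0$.  This gives
\begin{equation}
 s_t\leq12\,\E\sqrt{\alpha_t}+6\,\E\beta_t.\label{eq:one-round}
\end{equation}

We sum these terms with Klein's inequality, the tangent inequality for concave trace functions.  If $\chi$ is concave and continuous on $[0,\infty)$, differentiable on $(0,\infty)$, and $\chi(0)=0$, it gives
\[
 z_t^\top\chi'(\Sigma_t^+)z_t\leq\tr\chi(\Sigma_t^+)-\tr\chi(\Sigma_{t-1}).
\]
The coin $B_t$ is independent of $\Sigma_{t-1}$, so the right side has expectation $2\E[\tr\chi(\Sigma_t)-\tr\chi(\Sigma_{t-1})]$.  Use this with $\chi(x)=\log(1+x/\lambda)$ and with $\chi=\varphi$.  Together with \eqref{eq:two-sided}, \eqref{eq:one-round}, and Cauchy--Schwarz, we obtain
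\begin{equation}
 \Reg(T)\leq12\sqrt{2T\,\E\log\det(I+\Sigma_T/\lambda)}+12\,\E\tr\varphi(\Sigma_T).\label{eq:spectral}
\end{equation}
Since $\Sigma_T\preceq TI$, the choice $\lambda=T/r$ yields
\[
 \Reg(T)\leq12\sqrt{2rT\log(1+r)}+6\pi\sqrt{rT}\leq40\sqrt{rT\log(1+r)}.
\]
This is the first bound of Theorem~\ref{thm:main}.

\section{Analysis of discrete resampling}\label{sec:discrete}

Throughout this section $\eta=T^{-1/2}$, so $\eta\sqrt r\leq1$.  We write $\TV$ for the total variation distance between the laws of two random variables.

Let $\xi_1,\xi_2,\ldots$ be independent, identically distributed, nonnegative integer weights, with mean and variance at most one.  Write $p_k=\Pr(\xi_1=k)$ and assume $p_0,p_1>0$.  Define
\[
 V_t=\eta G+\sum_{s\leq t}\xi_sz_s,\qquad M_t=\sum_{s\leq t}\xi_s,\qquad U_t=(V_t,M_t).
\]
The effect of one extra count of the new outcome is $\theta_t=\TV\bigl(U_{t-1},U_{t-1}+(z_t,1)\bigr)$.

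\begin{lemma}[Entropy controls one-count stability]\label{lem:entropy}
\[
 \sum_{t=1}^T\theta_t^2\leq2\Bigl(\frac1{p_0}+\frac1{p_1}\Bigr)r\log(1+T).
\]
\end{lemma}

\begin{proof}
Let $\Ent$ be entropy with respect to Lebesgue measure on $\R^r$ times counting measure on $\mathbb Z$.  The covariance of $V_t$ is at most $(\eta^2+T)I$, and $\E M_t\leq T$.  Entropy is subadditive, and Gaussian and geometric laws maximize it under these two constraints.  Hence, for $t\leq T$,
\begin{equation}
 0\leq\Ent(U_t)-\Ent(U_0)\leq\frac r2\log(1+T^2)+1+\log(1+T)\leq4r\log(1+T).\label{eq:entropy}
\end{equation}
The first inequality holds because adding an independent variable cannot reduce entropy.

Let $d_k=\TV(U_{t-1}+k(z_t,1),U_t)$, so that $\theta_t\leq d_0+d_1$.  By translation invariance, $\Ent(U_t\mid\xi_t)=\Ent(U_{t-1})$.  The entropy increment is therefore the mutual information of $\xi_t$ and $U_t$.  Pinsker's inequality and Cauchy--Schwarz give
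\begin{align*}
 \Ent(U_t)-\Ent(U_{t-1})
 &=\sum_kp_k\KL\bigl(U_{t-1}+k(z_t,1)\,\big\|\,U_t\bigr)\\
 &\geq2p_0d_0^2+2p_1d_1^2\geq\frac{2\theta_t^2}{1/p_0+1/p_1}.
\end{align*}
Sum over $t$ and apply \eqref{eq:entropy}.
\end{proof}

\paragraph{Coin flips.}
Here $F_t-F_{t-1}=p\,\E[h(W_{t-1}+z_t)-h(W_{t-1})]$, and $F_T\geq p\,h(Z_T)$ by Jensen's inequality.  Also $\ip{a_t}{z_t}\geq h(W_{t-1})-h(W_{t-1}-z_t)$.  Thus
\[
 \Reg(T)\leq\sum_{t=1}^T\E[h(W_{t-1}+z_t)+h(W_{t-1}-z_t)-2h(W_{t-1})].
\]
By \eqref{eq:smoothing}, replacing $W_{t-1}$ by $V_{t-1}$ costs at most $2\eta\sqrt r$ per round.  Since $V_{t-1}$ has a density, $h$ is almost surely differentiable at $V_{t-1}\pm z_t$.  By convexity, the new summand is at most
\[
 \E\ip{\nabla h(V_{t-1}+z_t)}{z_t}-\E\ip{\nabla h(V_{t-1}-z_t)}{z_t}
 \leq2\TV(V_{t-1}+z_t,V_{t-1}-z_t)\leq4\theta_t.
\]
Lemma~\ref{lem:entropy} now gives
\[
 \Reg(T)\leq2\sqrt{rT}+4\sqrt{\frac{2rT\log(1+T)}{p(1-p)}}\leq7\sqrt{\frac{rT\log(1+T)}{p(1-p)}}.
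\]

\paragraph{Sampling with replacement.}
The weights are now dependent, because a draw of the new outcome displaces a draw of an old one.  Fix $t\geq2$ and write $n=t-1$, $z=z_t$, and $\bar z=Z_n/n$.  Let $S_k$ be the sum of $k$ independent uniform draws from $z_1,\ldots,z_n$.  For integers $k\geq0$ and $j$, define
\[
 f(k,j)=\E h(S_k+jz+\eta G),\qquad g(k,j)=\E\ip{\nabla h(S_k+jz+\eta G)}z.
\]
The next lemma says that each old draw is worth about $h(\bar z)$, and that a count of the new outcome can be exchanged for an old draw.

\begin{lemma}[Adding and exchanging a draw]\label{lem:exchange}
For all $k\geq0$ and all $j$,
\begin{equation}
 |f(k+1,j)-f(k,j)-h(\bar z)|\leq3(1+|j|)\sqrt{r/(k+1)}.\label{eq:add}
\end{equation}
If $\theta_t$ is defined with Poisson$(1)$ weights, then for all $k\geq n$ and all $j$,
\begin{equation}
 g(k,j)\leq g(k+1,j-1)+8\theta_t.\label{eq:exchange}
\end{equation}
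\end{lemma}

\begin{proof}
Let $C=n^{-1}\sum_{s\leq n}z_sz_s^\top$.  Every $a\in A$ has $a^\top Ca\leq1$.  The vector $S_k-k\bar z$ lies in the range of $C$ and has covariance at most $kC$.  Cauchy--Schwarz gives
\begin{equation}
 \E\max_{a\in A}|\ip a{S_k-k\bar z}|\leq\sqrt{rk}.\label{eq:width}
\end{equation}
Take $b=\nabla h(S_{k+1}+jz+\eta G)$.  Convexity, exchangeability of the draws, and \eqref{eq:width} show that
\[
 f(k+1,j)-f(k,j)\leq\E\ip b{S_{k+1}-S_k}=\frac{\E\ip b{S_{k+1}}}{k+1}\leq h(\bar z)+\sqrt{\frac r{k+1}}.
\]
For the other direction, let $k\geq1$ and take $b=\nabla h(S_k+jz+\eta G)$.  The next draw is independent of $b$, so the increment is at least $\E\ip b{\bar z}$.  Jensen's inequality gives $f(k,j)\geq kh(\bar z)-|j|$.  Therefore
\[
 k\,\E\ip b{\bar z}=f(k,j)-\E\ip b{S_k-k\bar z+jz+\eta G}\geq kh(\bar z)-\sqrt{rk}-2|j|-1.
\]
The increment is thus at least $h(\bar z)-2(1+|j|)\sqrt{r/k}$, which proves \eqref{eq:add} for $k\geq1$.  For $k=0$, both the increment and $h(\bar z)$ lie in $[-1,1]$.

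For \eqref{eq:exchange}, put $\tau_k=\TV(S_k+z+\eta G,S_{k+1}+\eta G)$.  Adding the same independent draw to both variables shows that $\tau_k$ is nonincreasing.  With Poisson weights, $V_n$ given $M_n=k$ has the law of $S_k+\eta G$.  For probability measures $\mu,\nu$ and $x,y\geq0$,
\[
 x\|\mu-\nu\|_1\leq\|x\mu-y\nu\|_1+|x-y|\leq2\|x\mu-y\nu\|_1.
\]
Apply this to the restrictions of the laws of $U_n+(z,1)$ and $U_n$ to last coordinate $k+1$, and sum over $k$.  We get
\[
 2\theta_t\geq\sum_{k\geq0}\Pr(M_n=k)\,\tau_k\geq\Pr(M_n\leq n)\,\tau_n\geq\tau_n/2,
\]
because $n$ is a median of the Poisson$(n)$ law.  So $\tau_k\leq4\theta_t$ for $k\geq n$.  The function $\ip{\nabla h(\cdot)}z$ takes values in $[-1,1]$, and hence $g(k,j)-g(k+1,j-1)\leq2\tau_k$.
\end{proof}

Now $W_{t-1}$ has the law of $S_n$.  Likewise $W_t$ has the law of $S_{t-J}+Jz$, where $J$ is an independent Binomial$(t,1/t)$ variable.  Note that $\E J=1$ and $\E J^2\leq2$.

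First restore the number of old draws to $n$.  Since $\sum_{i=t-J+1}^{t-1}i^{-1/2}\leq2J/\sqrt t$, inequality \eqref{eq:add} gives, for every value of $J$,
\[
 f(t-J,J)\leq f(n,J)+(1-J)h(\bar z)+6(1+J)^2\sqrt{r/t}.
\]
The middle term has mean zero.  With \eqref{eq:smoothing}, this yields
\begin{equation}
 F_t\leq\E f(n,J)+30\sqrt{r/t}.\label{eq:restore}
\end{equation}
Next, convexity gives $f(n,J)\leq f(n,0)+Jg(n,J)$.  Apply \eqref{eq:exchange} $J+1$ times, then convexity, and then \eqref{eq:add} with $j=0$ and $j=-1$:
\begin{align*}
 g(n,J)&\leq g(n+J+1,-1)+8(J+1)\theta_t\\
 &\leq f(n+J+1,0)-f(n+J+1,-1)+8(J+1)\theta_t\\
 &\leq f(n,0)-f(n,-1)+(J+1)\bigl(8\theta_t+9\sqrt{r/t}\bigr).
\end{align*}
By \eqref{eq:smoothing}, $f(n,0)\leq F_{t-1}+\sqrt{r/t}$ and $f(n,-1)\geq\E h(W_{t-1}-z)\geq F_{t-1}-\E\ip{a_t}z$.  Substitute these bounds into \eqref{eq:restore} and use $\E J(J+1)\leq3$.  The result is
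\[
 F_t-F_{t-1}\leq\E\ip{a_t}{z_t}+24\theta_t+59\sqrt{r/t}.
\]
This also holds for $t=1$, since payoffs lie in $[-1,1]$.  Sum over $t$, use $F_T\geq h(Z_T)$, and apply Lemma~\ref{lem:entropy} with $p_0=p_1=1/e$:
\[
 \Reg(T)\leq48\sqrt{e\,rT\log(1+T)}+118\sqrt{rT}\leq225\sqrt{rT\log(1+T)}.
\]
All three bounds of Theorem~\ref{thm:main} are now proved.  Hannan consistency follows in Appendix~\ref{app:adaptive}.

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $n=N-1$ and $m=\lfloor T/n\rfloor\geq T/(2n)$.  The outcomes are the distinct symbols $y_t=t$.  Split the first $nm$ rounds into consecutive blocks $I_1,\ldots,I_n$ of length $m$, and give the remaining rounds payoff zero.  We draw the game at random, independently of the weights.

Let $\sigma_t$ be independent uniform signs.  Let $\epsilon_j$ be the sign of $\sum_{t\in I_j}\sigma_t$, with $\epsilon_j=1$ if this sum vanishes.  The $N$ actions are the vectors
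\[
 (\epsilon_1,\ldots,\epsilon_n)\qquad\text{and}\qquad
 (\epsilon_1,\ldots,\epsilon_{i-1},-\epsilon_i,0,\ldots,0),\quad1\leq i\leq n.
\]
Action $b$ earns $b_j\sigma_t$ in round $t\in I_j$, so the rank is at most $n$.  Ties go to the lexicographically largest action.

Fix $t\in I_j$.  The weighted past payoff of an action depends only on its first $j$ coordinates.  The set of these prefixes is determined by $\epsilon_1,\ldots,\epsilon_{j-1}$, because both $(\epsilon_1,\ldots,\epsilon_{j-1},1)$ and $(\epsilon_1,\ldots,\epsilon_{j-1},-1)$ always occur.  The chosen action has the lexicographically largest maximizing prefix.  Its $j$th coordinate is therefore a function of the weights and $\sigma_1,\ldots,\sigma_{t-1}$, and its expected payoff is zero.

By Khintchine's inequality, the action $(\epsilon_1,\ldots,\epsilon_n)$ earns at least $n\sqrt{m/2}\geq\frac12\sqrt{nT}$ in expectation.  Some realization of the signs gives at least this much regret.
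\end{proof}

Part (b) uses more unstable directions than there are dimensions.

\begin{lemma}[Reusing dimensions]\label{lem:hadamard}
Let $d=2^q$ and $n=d(q+1)$.  There are $b_1,\ldots,b_n,v_1,\ldots,v_n\in\R^d$ such that, for all $i$ and $j$,
\[
 |\ip{b_i}{v_j}|\leq1,\qquad\ip{b_i}{v_i}=1,\qquad\sum_{l\leq i}\ip{b_i}{v_l}^2\leq2.
\]
\end{lemma}

\begin{proof}
For $k=0,\ldots,q$ in turn, list the $d$ rows of a block-diagonal matrix whose blocks are Hadamard matrices of order $2^k$.  For a row $v_i$ of level $k$, put $b_i=2^{-k}v_i$.  Then $\|v_i\|_\infty=\|b_i\|_1=\ip{b_i}{v_i}=1$.  The rows of level $k'$ satisfy $\sum vv^\top=2^{k'}I$.  The sum in the statement is therefore at most $(1+2+\cdots+2^k)\|b_i\|_2^2\leq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Part (a) covers every bounded range of $r$, so let $r$ be large.  Apply Lemma~\ref{lem:hadamard} with the largest $d=2^q\leq r-2$.  Then $n\geq\frac12(r-2)\log_2(r-2)$.  Choose distinct unit vectors $\omega_1,\ldots,\omega_n\in\R^2$.  The actions are $(\pm b_i,\omega_i)$.  The outcomes are $(\pm v_i,0)$, $(0,\pm\omega_i)$, and $0$.  Payoffs are inner products, so they lie in $[-1,1]$ and the rank is at most $r$.

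Let $m$ be large and $k=\lceil m^{4/5}\rceil$.  The sequence has $n$ stages.  Stage $i$ consists of $k$ copies of $(0,\omega_i)$, then $m$ copies of the pair $(v_i,0),(-v_i,0)$, and then $k$ copies of $(0,-\omega_i)$.  Take the largest $m$ for which the stages fit into $T$ rounds, and pad with zeros.  Then $T=(2+o(1))nm$.  Asymptotic notation in this proof refers to $m\to\infty$ with $r$ fixed.

Let round $t$ begin one of the last $m-1$ pairs of stage $i$.  Both $W_{t-1}$ and $W_t$ have mean squared distance $O(m)$ from $(0,k\omega_i)$.  By Chebyshev's inequality, with probability $1-O(m^{-3/5})$ both $a_t$ and $a_{t+1}$ belong to $\{(\pm b_i,\omega_i)\}$.  On that event their signs are those of $X$ and $X+E_t$, where $X=\ip{(b_i,0)}{W_{t-1}}$.

Each completed pair contributes an independent multiple of a Laplace variable to $X$.  Hence $X$ has a symmetric log-concave density, and its variance is at most $4m$ by Lemma~\ref{lem:hadamard}.  This density is nonincreasing in $|x|$, and $\Pr(|X|\leq4\sqrt m)\geq3/4$.  Thus $\Pr(-1\leq X<0)\geq3/(32\sqrt m)$.  If also $E_t>1$, and both actions are as above, then $\ip{a_{t+1}-a_t}{z_t}=2$.  This inner product is never negative, so
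\[
 s_t\geq\frac3{16e\sqrt m}-O(m^{-3/5}).
\]
There are $n(m-1)$ such rounds, and $s_t\geq0$ in all the others.  The lower side of \eqref{eq:two-sided} does not depend on the choice of coordinates.  For large $T$ it gives
\[
 \Reg(T)\geq\tfrac1{21}\sqrt{nT}-\sqrt{rT},
\]
which is at least $c\sqrt{rT\log(1+r)}$ once $r$ exceeds a universal constant.
\end{proof}

\section{Related work and interpretation}\label{sec:related}

\paragraph{Sampled fictitious play.}
\citet{kaniovski1995} studied best responses to a sample of the past as a model of learning in games.  \citet{li2018} is the closest work on its adversarial regret.  \citet{lewi2020} analyzed Beta posterior sampling for adversarial bit prediction.  Dropout perturbations \citep{vanerven2014} and random-walk perturbations \citep{devroye2013} achieve logarithmic dependence on $N$.  They randomize each action separately, so they are not resampling rules and Theorem~\ref{thm:lower}(a) does not apply to them.

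\paragraph{U-calibration.}
A belief that ignores payoffs can be published as a forecast for unknown agents \citep{kleinberg2023}.  On $K$ outcomes the optimal worst-case expected regret is $\Theta(\sqrt{KT})$ \citep{luo2024}.  \citet{frongillo2026} and \citet{dewasurendra2026} added adaptation to smooth losses, and a later preprint matches the minimax regret of each proper loss within a factor $K\log T$ \citep{everyloss2026}.  For general losses, all of these guarantees grow polynomially with the number of outcomes.  Summing exponential weights within classes and normalizing gives the Dirichlet forecaster of \citet{dewasurendra2026}.  Theorem~\ref{thm:main} shows that this unchanged forecaster gives every $N$-action agent expected regret $O(\sqrt{NT\log N})$, whatever $K$ is.

\paragraph{Sources of the tools.}
Besides count deletion and its telescoping use, we borrow several standard devices.  Bounding stability by the Hessian of a smoothed maximum follows \citet{abernethy2014}.  The log-determinant and square-root trace potentials are familiar from \citet{hazan2007} and \citet{duchi2011}.  Extracting a smooth component of a law is a form of splitting \citep{nummelin1978}.  Controlling a shift by an entropy increment comes from the study of random walks on groups \citep{kaimanovich1983,benjamini2015}, and \citet{russo2016} sum information gains in a similar way for Thompson sampling.  What is new here is the stability analysis of resampling without repeated outcomes, the exchange argument for replacement, and the two lower bounds.

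\paragraph{Why rank replaces the number of outcomes.}
Suppose distinct outcomes have linearly independent payoff vectors, and let $\Sigma=\sum_sz_sz_s^\top$.  An outcome $z$ seen $m$ times then has $z^\top\Sigma^{-1}z=1/m$.  The first term of Lemma~\ref{lem:curvature} becomes the $O(1/\sqrt m)$ one-count bound of \citet{dewasurendra2026}.  In general $1/(z^\top\Sigma^{-1}z)$ acts as an effective count, to which related outcomes contribute.

The same idea covers infinite rank.  Suppose $u(a,y)=\ip a{z_y}\in[-1,1]$ in a Hilbert space with $\|a\|\leq1$.  After projection onto the span of the observed vectors, the proof of \eqref{eq:spectral} applies, since it does not use the first condition in \eqref{eq:coords}.  For $\lambda=1$ we have $\varphi(x)\leq\min\{2\sqrt x,\pi/2\}\leq3\sqrt{\log(1+x)}$, and there are at most $T$ nonzero eigenvalues.  Hence the Bayesian bootstrap satisfies
\[
 \Reg(T)\leq53\sqrt{T\log\det(I+\Gamma_T)},
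\]
where $\Gamma_T$ is the Gram matrix of $z_{y_1},\ldots,z_{y_T}$.  This holds for every such representation at once.

\section{Limitations and conclusion}

With $N$ actions and $T\geq N$, the best regret of a resampling rule lies between orders $\sqrt{NT}$ and $\sqrt{NT\log N}$.  We do not close this logarithmic gap.  Theorem~\ref{thm:lower}(b) does not decide it, because that game has order $r\log r$ actions.  We also do not know whether $\log T$ can be replaced by $\log r$ for the two discrete schemes.  All three schemes may need to store the whole history.

The polynomial dependence on $N$ is settled, as is the consistency of sampling with replacement.  The three standard ways of resampling the past all attain the best exponent available to any resampling rule.  For the Bayesian bootstrap, count deletion gives both directions of the analysis and so determines its worst-case order in terms of rank.

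\appendix

\section*{AI use statement}
An AI system produced this manuscript, including its proofs.  The proofs have not been machine-checked.

\section{Adaptive opponents}\label{app:adaptive}

Let $y_t$ depend on all earlier play, but not on the weights drawn in round $t$.  Given the history and $y_t$, the conditional mean of $u(a_t,y_t)$ is a function $\bar u_t(y_1,\ldots,y_t)$ of the outcomes alone.  Let $R(T)$ be the relevant bound in Theorem~\ref{thm:main}.  That bound says that
\[
 \sup_a\sum_{t=1}^Tu(a,y_t)-\sum_{t=1}^T\bar u_t(y_1,\ldots,y_t)\leq R(T)
\]
for every sequence, and so for the realized one.  The variables $\bar u_t-u(a_t,y_t)$ are martingale differences, each confined to a conditionally fixed interval of length two.  By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\[
 \sup_a\sum_{t=1}^Tu(a,y_t)-\sum_{t=1}^Tu(a_t,y_t)\leq R(T)+\sqrt{2T\log(1/\delta)}.
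\]
Take $\delta=T^{-2}$ and apply the Borel--Cantelli lemma.  The average realized regret has nonpositive limit superior almost surely, which is Hannan consistency.

Suppose finally that $P$ players, each with at most $N\geq2$ actions, all run the Bayesian bootstrap with independent weights.  By a union bound, with probability at least $1-\delta$ their empirical joint play is a coarse correlated equilibrium up to error $O\bigl(\sqrt{(N\log N+\log(P/\delta))/T}\bigr)$.

\end{document}
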